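# The Optimal Sample Size of Level-Value Estimation for Global Optimization of Hölder Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The level-value estimation method (LVEM) of Peng, Wu and Zheng minimizes $f$ by applying Newton's method to the variance function $v(c)=\int(c-f)_+^2$. The analysis of its stochastic implementation requires every Newton step to be correct up to a fixed relative error $\eta<1$. We determine how many function values this requirement costs in the worst case, over the unit Hölder ball of smoothness $s\ge1$ on $[0,1]^n$. Let $\kappa=n$, or $\kappa=n/\min\{s,2\}$ if some minimizer is known to be interior. To reach a small accuracy $\varepsilon$ from a prescribed initial level with probability $1-\delta\ge3/4$, the optimal number of values is
$$\min\Big\{\big(\varepsilon^{-1-\kappa}\ln(1/\delta)\big)^{n/(n+s)},\ \varepsilon^{-n(1+\kappa)/s}\Big\},$$
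up to factors depending on $n,s,\eta$. We also find the optimal order when the algorithm may choose an initial level above the whole class, and we solve both problems for every integer power in place of the square. Deterministic implementations always cost polynomially more than the optimization problem itself. At fixed confidence, stochastic ones do so exactly when $\kappa>n/s$. Finally, for each function of norm at most $1/2$, we determine the cost of estimating one level integral to fixed relative error, up to a logarithmic factor.

**Keywords:** Global Optimization; Level-Value Estimation; Inexact Newton Method; Sample Size; Lower Bounds; Importance Sampling.

## 1 Introduction

We study the cost of integral methods for the global optimization problem
$$c^*=\min_{x\in D}f(x),\qquad D=[0,1]^n. \tag{1.1}$$

Our notation is as follows.

- $\nu$: Lebesgue measure.
- $H_c=\{x\in D:f(x)\le c\}$: the level set.
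- $M_p(c)=\int_D(c-f)_+^p\,d\nu$, $p=0,1,\dots$: the level integrals, where $t_+^0$ is the indicator of $t\ge0$. Thus $M_0(c)=\nu(H_c)$, and $M_1,M_2$ are the mean deviation function and the variance function of [1].
- $\lambda(c)=M_q(c)/(qM_{q-1}(c))$, $c>c^*$: the Newton step for the equation $M_q(c)=0$, where $q\ge1$ is a fixed integer.
- $\|f\|_s$, $s\ge1$: the Hölder norm. With $d=\lceil s\rceil-1$, it is the maximum of the sup norms of the derivatives of order at most $d$ and the $(s-d)$-Hölder constants of those of order $d$.

We treat two classes of objective functions at the same time.

1) $\mathcal F=\{f:\|f\|_s\le1\}$. In this case $\sigma=1$.

2) $\mathcal F$ consists of the functions with $\|f\|_s\le1$ that have a global minimizer in the interior of $D$. In this case $\sigma=\min\{s,2\}$.

In both cases we put $\kappa=n/\sigma$.

The iteration $c_{k+1}=c_k-\lambda(c_k)$ with $q=1$ is the integral level-set method (ILSM) of Chew and Zheng [2]. Phu and Hoffmann [3] used the corresponding equation to compute essential suprema, and its convergence speed was studied in [4]. The case $q=2$ is the method LVEM of Peng, Wu and Zheng [1].

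In practice the integrals must be estimated from function values. The implementation ILVEM in [1] uses importance sampling. Its analysis rests on the inexact Newton condition [5] that every step has relative error at most $\eta<1$; see [1, (5.30)]. To meet this condition, it prescribes at least $(\ln(1/\delta)/(2M_1(c_k)^2))^n$ points at level $c_k$; see [1, (5.28)]. At distance $\varepsilon$ from $c^*$ this can be of order $\varepsilon^{-2n(1+\kappa)}$. We ask how far this number can be reduced by any sampling scheme and any estimator.

Fix $0<\eta<1$. A *run* for $f$ is a finite sequence $c_0,\dots,c_K$ such that $c_K\le c^*+\varepsilon$ and, for every $k<K$, we have $c_k>c^*$ and
$$(1-\eta)\lambda(c_k)\le c_k-c_{k+1}\le\min\{1+\eta,q\}\,\lambda(c_k). \tag{1.2}$$
The cap $q$ keeps the levels from falling below $c^*$, and it matters only for $q=1$.

An algorithm may be adaptive and randomized. For each $f\in\mathcal F$ it must output a run with probability at least $1-\delta$, where $0\le\delta\le1/4$. Its cost is the maximal number of function values it uses, and all other operations are free. We write $N_q^{\rm pre}$ for the least cost when $c_0\ge c^*$ is a prescribed input, as in [1]. We write $N_q^{\rm free}$ for the least cost when the algorithm may choose any $c_0\ge1$.

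The letters $a,C$ denote positive constants depending only on $n,s,q,\eta$. Those without an index may change from line to line. We always take $\varepsilon$ smaller than such a constant. Put $L=\ln(1/\delta)\in(1,\infty]$ and
$$G_0(\varepsilon,\delta)=L\varepsilon^{-\kappa},\qquad G_p(\varepsilon,\delta)=\min\Big\{(L\varepsilon^{-p-\kappa})^{\frac n{n+ps}},\ \varepsilon^{-\frac{n(p+\kappa)}{ps}}\Big\}\quad(p\ge1).$$
Our main result (Theorems 3.2, 5.1 and 5.3) is that, uniformly in $\varepsilon$ and $\delta$,
$$N_q^{\rm pre}\asymp G_{q-1}(\varepsilon,\delta)\qquad(q\ge1), \tag{1.3}$$
$$N_q^{\rm free}\asymp G_q(\varepsilon,\delta)\qquad(q\ge2), \tag{1.4}$$
$$N_1^{\rm free}\asymp\min\{G_0(\varepsilon,\delta),\,G_1(\varepsilon,0)\}. \tag{1.5}$$
For $\delta=0$ our algorithms are deterministic.

**Table 1.1.** Exponent of $1/\varepsilon$ in the optimal number of function values.

| Task | Stochastic, $\delta>0$ fixed | Deterministic |
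|---|---|---|
| Approximating $c^*$ (known [6]) | $n/s$ | $n/s$ |
| ILSM, prescribed start | $\kappa$ | no finite cost |
| ILSM, free start | $\min\{\kappa,\ n(1+\kappa)/s\}$ | $n(1+\kappa)/s$ |
| LVEM, prescribed start | $n(1+\kappa)/(n+s)$ | $n(1+\kappa)/s$ |
| LVEM, free start | $n(2+\kappa)/(n+2s)$ | $n(2+\kappa)/(2s)$ |

For Lipschitz functions and a prescribed start, the exponent $2n(n+1)$ of [1] can be lowered to $n$, whereas deterministic implementations need $n(n+1)$. For $n=s=10$ and an interior minimizer, the exponent $120$ can be lowered to $3$, or to $7/3$ with a free start. It cannot be lowered further, although $c^*$ itself can be found with exponent $1$.

The closest earlier results concern absolute errors or other weights. Bakhvalov [7] found the optimal rates of integration, and Kunsch and Rudolf [8] found their dependence on $\delta$. Bernard, Cohen, Guyader and Malrieu [9] obtained optimal absolute error bounds for the measure of one level set of a Lipschitz function, under a condition that excludes flat parts at that level. Bachoc, Cesari and Gerchinovitz [10] studied the approximation of the set itself.

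Holzmüller and Bach [11] showed, for integer $s$, that $\int e^{-f/\varepsilon}$ can be estimated within a constant factor from $O(\varepsilon^{-n/s})$ values. So the Boltzmann weight costs no more than optimization, in contrast with the weights considered here. Talwar [12] separated sampling from optimization on specially constructed classes. We know of no earlier lower bound on the number of function values needed for (1.2).

Section 2 collects properties of the level integrals. Section 3 constructs the example behind the lower bounds. Section 4 estimates all level integrals from one sample, and Section 5 gives algorithms of optimal cost. Section 6 treats individual functions, and Section 7 concludes.

## 2 The level integrals and their properties

**Lemma 2.1** Let $f\in\mathcal F$ and $0\le p\le q$. Then
$$M_p(c)\ge a\varepsilon^{p+\kappa}\qquad(c\ge c^*+\varepsilon/4), \tag{2.1}$$
$$M_q(c)^{1/q}\le q\lambda(c)\le c-c^*\qquad(c>c^*). \tag{2.2}$$

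**Proof:** Some minimizer $x^*$ satisfies $f(x)\le c^*+C|x-x^*|^\sigma$ on $D$. For $\sigma=1$ this is Lipschitz continuity. For $\sigma>1$ it holds because $\nabla f$ is $(\sigma-1)$-Hölder and vanishes at an interior minimizer. Hence $f\le c^*+\varepsilon/8$ on a set of measure at least $a\varepsilon^\kappa$, which gives (2.1).

Hölder's inequality gives $M_{q-1}\le M_q^{(q-1)/q}$, and clearly $M_q\le(c-c^*)M_{q-1}$. These two inequalities give (2.2). ∎

We use the standard interpolation estimate (see [6]). There is a constant $A\ge1$ such that, for $\|f\|_s\le1$ and each cube $Q\subset D$ of side $w$, the polynomial $P_Q$ interpolating $f$ on a regular tensor grid of $(d+1)^n$ points in $Q$ satisfies
$$|f-P_Q|\le Aw^s\quad\text{on }Q. \tag{2.3}$$

A set of small measure may meet every cube of a grid. The next lemma limits this behaviour for level sets of smooth functions. Passing to Taylor polynomials for such a purpose goes back to Yomdin [13]. We need the Remez inequality of Brudnyi and Ganzburg [14]: if $P$ has degree at most $d$ and $E\subset D$ has positive measure, then
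$$\sup_D|P|\le(4n/\nu(E))^d\sup_E|P|. \tag{2.4}$$

**Lemma 2.2** Let $\|f\|_s\le1$, $b\in\mathbb R$, $w=2^{-j}$ with $j\ge0$, and $\gamma=1/(2ns(s+1))$. The number of dyadic cubes of side $w$ in $D$ that meet $H_b$ is at most
$$Cw^{-n}\max\{w,M_0(b+w^s)\}^\gamma .$$

**Proof:** Let $z=\max\{w,M_0(b+w^s)\}$, and let $B$ be the largest power of two not exceeding $z^{-1/(2n(s+1))}$. Then $1\le B\le1/w$. For a dyadic cube $R=x_R+BwD$, put
$$u(y)=\frac{f(x_R+Bwy)-b}{(Bw)^s},\qquad y\in D.$$
By Taylor's theorem $u=P+e$, where $P$ has degree at most $d$, and $e$ is bounded by $C$ and is $C$-Lipschitz. With $\|P\|=\sup_D|P|$, the polynomial $P$ is $C\|P\|$-Lipschitz.

Let $\theta_R=\nu\{u\le B^{-s}\}$. Let $\phi_R$ be the fraction of the $B^n$ dyadic cubes of side $1/B$ that meet $\{u\le0\}$. We claim that
$$\phi_R\le C\big(B^{-1/s}+B^{n(s+1)}\theta_R\big). \tag{2.5}$$
We may assume that $\{u\le0\}$ is nonempty.

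If $d=0$ or $\|P\|\le B$, then $u$ is $CB$-Lipschitz. So $u\le B^{-s}$ on a cube of side $aB^{-s-1}$. Hence $\theta_R\ge aB^{-n(s+1)}$, and (2.5) holds.

Otherwise $u$ is $C\|P\|$-Lipschitz, so $u\le C\|P\|/B$ on each small cube that meets $\{u\le0\}$. Every point of such a cube lies in $\{u\le0\}$ or in $E=\{|P|\le C\|P\|/B\}$. By (2.4), $\nu(E)\le CB^{-1/d}\le CB^{-1/s}$. Thus $\phi_R\le\theta_R+CB^{-1/s}$, and (2.5) holds again.

The mean of $\theta_R$ over all $R$ is $M_0(b+w^s)\le z$. So the mean of $\phi_R$ is at most $C(z^\gamma+z^{1/2})\le Cz^\gamma$. ∎

We now introduce
$$\beta_p(N)=N^{-ps/n}\min\{1,L/N\}.$$
It will measure the part of $M_p$ that can escape $N$ function values. We abbreviate $G_p=G_p(\varepsilon,\delta)$.

**Lemma 2.3** We have $\varepsilon^{-n/s}\le G_{p+1}\le G_p$. For each $B\ge1$ there is $C_B$ such that, for $0\le p\le q$ and $B\varepsilon^\kappa<1$:

1) $N\ge C_BG_p$ implies $\beta_p(N)\le\varepsilon^{p+\kappa}/B$;

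2) $\beta_p(N)\le B\varepsilon^{p+\kappa}$ implies $N\ge G_p/C_B$.

**Proof:** If $G_p<\infty$, then $\beta_p(G_p)=\varepsilon^{p+\kappa}$. For $p\ge1$, both implications follow from $\beta_p(tN)\le t^{-s/n}\beta_p(N)$, valid for $t\ge1$. For $p=0$ they follow from $\beta_0(N)=\min\{1,\varepsilon^\kappa G_0/N\}$.

Since $L\ge1$ and $\kappa\ge n/s$, the definition gives $G_p\ge\varepsilon^{-n/s}$. For finite $G_p$ we obtain $\beta_{p+1}(G_p)\le\varepsilon^{p+1+\kappa}$, so $G_{p+1}\le G_p$. ∎

## 3 The plateau example and lower bounds

The example has one narrow well and one large plateau. Newton's method slows down near the level of the plateau, and there its steps are sensitive to dents much shallower than $\varepsilon$.

Choose a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. For class 1) let $g(x)=x_1+\dots+x_n$. For class 2) let $g(x)=|x-x^*|^\sigma$ with $x^*=(1/8,1/2,\dots,1/2)$. Put
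$$f_0(x)=\chi(x_1)\,(a_0g(x)-3\varepsilon),\qquad \Pi=\{x\in D:x_1\ge1/2\}.$$
For a small constant $a_0$ we have $f_0\in\mathcal F$ and
$$\|f_0\|_s\le\tfrac12,\qquad \min f_0=-3\varepsilon,\qquad f_0=0\text{ on }\Pi,\qquad \nu\{f_0<0\}\le C\varepsilon^\kappa. \tag{3.1}$$

The next lemma uses Bakhvalov's method of hidden bumps [7]. As in [8], the number of bumps is tied to $\ln(1/\delta)$.

**Lemma 3.1** There is a constant $a_1$ with the following property. Suppose that an algorithm of cost at most $N$, $N\ge1$, solves one of the two problems. Let $0<h\le\min\{\varepsilon,a_1N^{-s/n}\}$. In the prescribed case, fix any $c_0\ge-3\varepsilon$. Then there is $f_1\in\mathcal F$ such that:

1) $f_1=f_0$ outside $\Pi$, and $-2h\le f_1\le0$ on $\Pi$;

2) $f_1=-2h$ on a subset of $\Pi$ of measure at least $a\beta_0(N)$;

3) some sequence obeying the starting rule is a run for both $f_0$ and $f_1$.

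**Proof:** Divide $\Pi$ into $J$ equal dyadic cubes, where $8N\le J\le2^{n+3}N$. Fix a smooth $\varphi$ with values in $[0,1]$, supported in the open unit cube and equal to $1$ on a set of measure $1/2$. Let $\varphi_Q$ be its copy rescaled to $Q$.

Put $r=\min\{N,\lceil L\rceil\}$. For a set $\mathcal S$ of $r$ cubes, let
$$f_{\mathcal S}=f_0-2h\sum_{Q\in\mathcal S}\varphi_Q.$$
The perturbation has norm at most $ChN^{s/n}\le1/2$ if $a_1$ is small. It does not change the minimum or the minimizer. So $f_{\mathcal S}\in\mathcal F$, and 1) and 2) hold.

Choose $\mathcal S$ uniformly, independently of the algorithm. On $f_0$ the algorithm samples the interiors of at most $N$ cubes. Given its random choices, $\mathcal S$ avoids these cubes with probability at least
$$\prod_{i<r}\Big(1-\frac N{J-i}\Big)\ge(6/7)^r.$$
In that case the outputs on $f_0$ and $f_{\mathcal S}$ coincide. So with probability at least $\frac34(6/7)^r$, the output on $f_{\mathcal S}$ is a run for $f_0$.

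This probability exceeds $\delta$. That is clear for $\delta=0$. For $\delta>0$ we have $r\le2L$, so it is at least $\frac34\sqrt\delta>\delta$. Since the output on $f_{\mathcal S}$ fails to be a run for $f_{\mathcal S}$ with probability at most $\delta$, assertion 3) holds for some $\mathcal S$. ∎

**Theorem 3.2** The lower bounds in (1.3), (1.4) and (1.5) hold.

**Proof:** Apply Lemma 3.1 with $h=\min\{\theta\varepsilon,a_1N^{-s/n}\}$, where the constant $\theta\in(0,1]$ is chosen below. Let $(c_k)$ be the common run. Superscripts $0$ and $1$ refer to $f_0$ and $f_1$.

For $0\le p\le q$ we have the implication
$$\beta_0(N)h^p\le C\varepsilon^{p+\kappa}\quad\Longrightarrow\quad N\ge aG_p. \tag{3.2}$$
Indeed, according to which term defines $h$, the hypothesis gives $\beta_0(N)\le C\varepsilon^\kappa$ or $\beta_p(N)\le C\varepsilon^{p+\kappa}$. Lemma 2.3 applies in both cases, and $G_0\ge G_p$.

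*A level just below the plateau.* We show that
$$\text{if some }c_k\in[-h,0),\text{ then }N\ge aG_{q-1}. \tag{3.3}$$
Such a level $c=c_k$ is not the last one, since $c_K\le-2\varepsilon$. By (2.1) and (3.1), $M_p^0(c)\asymp\varepsilon^{p+\kappa}$, so $\lambda^0(c)\ge a\varepsilon$. The step from $c$ satisfies (1.2) for both functions. Hence $q\lambda^1(c)\ge a_2\varepsilon$, with $a_2\le1$ independent of $\theta$.

Write $M_p^1(c)=M_p^0(c)+\Delta_p$, where $\Delta_p$ is the contribution of $\Pi$. Lemma 3.1 gives $\Delta_q\le2h\Delta_{q-1}$ and $\Delta_{q-1}\ge a\beta_0(N)h^{q-1}$. Therefore
$$a_2\varepsilon\le q\lambda^1(c)\le2h+\frac{C\varepsilon^{q+\kappa}}{\beta_0(N)h^{q-1}}.$$
Take $\theta=a_2/4$. Then $\beta_0(N)h^{q-1}\le C\varepsilon^{q-1+\kappa}$, and (3.2) gives (3.3).

*Prescribed start.* Take $c_0=-h$ and apply (3.3).

*Free start, $q=1$.* By (1.2), $c_{k+1}$ is at least the mean of $f_0$ over its level set at $c_k$. If $c_k\ge0$, that set contains $\Pi$, so the mean is at least $-C\varepsilon^{1+\kappa}$. Hence the first negative level of the run lies in $[-C\varepsilon^{1+\kappa},0)$.

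If $h\ge C\varepsilon^{1+\kappa}$, then (3.3) gives $N\ge aG_0$. Otherwise, since $\varepsilon$ is small, $h=a_1N^{-s/n}<C\varepsilon^{1+\kappa}$. This gives $N\ge aG_1(\varepsilon,0)$.

*Free start, $q\ge2$.* Put $\rho=\varepsilon^{1+\kappa/q}$. For $c>0$, (3.1) gives
$$M_q^0(c)\le cM_{q-1}^0(c)+C\varepsilon^{1+\kappa}(c+3\varepsilon)^{q-1},\qquad M_{q-1}^0(c)\ge\tfrac12c^{q-1}.$$
So for $c\ge\rho$,
$$q\lambda^0(c)\le c+C\big(\varepsilon^{1+\kappa}+\rho^qc^{1-q}\big)\le c+C\rho.$$
Let $k$ be the first index with $c_{k+1}<\rho$. Then $c_k\ge\rho$, and (1.2) for $f_0$ gives
$$c_k-c_{k+1}\le\tfrac{1+\eta}2(c_k+C\rho).$$
Since $\eta<1$ and $c_{k+1}<\rho$, this forces $c_k\le C\rho$. Substituting back, we get $c_k-c_{k+1}\le C\rho$.

On the other hand, (1.2) and (2.2) for $f_1$ give
$$c_k-c_{k+1}\ge a\,M_q^1(c_k)^{1/q}\ge a\,(\beta_0(N)h^q)^{1/q}.$$
Thus $\beta_0(N)h^q\le C\varepsilon^{q+\kappa}$, and (3.2) gives $N\ge aG_q$. ∎

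**Remark 3.1.** The bounds remain valid if the algorithm is told $c^*$ and a minimizer, or if each evaluation also returns derivatives. The level $-h$ is attained at a point where all the functions $f_{\mathcal S}$ agree. So the prescribed start has the form $c_0=f(x_0)$ used in [1].

## 4 Estimating all level integrals from one sample

Put $\tau=\eta/8$. We call an estimate of a positive number *accurate* if its ratio to that number lies in $[e^{-\tau},e^\tau]$.

Let $N=w^{-n}$, where $1/w$ is a power of two. From now on $h=Aw^s$. Interpolation on the $N$ dyadic cubes of side $w$ gives a piecewise polynomial $\tilde f$ with $|f-\tilde f|\le h$.

We use $\tilde f$ well below the level and random points close to the level. This is a variant of the classical separation of the main part (see [8]).

**Lemma 4.1** Let $f\in\mathcal F$. From $CN$ function values one can construct functions $\hat M_0,\dots,\hat M_q$ such that, for a constant $C_1\ge1$, the following event has probability at least $1-\delta$:
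$$\hat M_p(c)\text{ is accurate for all }p\le q\text{ and }c\in\mathbb R\text{ with }\max\{M_p(c),\hat M_p(c)\}\ge C_1\beta_p(N). \tag{4.1}$$
For $p\ge1$, the function $\hat M_p$ is continuous, vanishes near $-\infty$ and tends to $+\infty$ at $+\infty$. If $L\ge N$, the construction is deterministic.

**Proof:** If $L\ge N$, put $\hat M_0=0$. Otherwise let $\hat M_0$ be the empirical distribution function of $f$ at $N$ independent uniform points. We claim that, with probability at least $1-\delta$,
$$|\hat M_0(c)-M_0(c)|\le\tfrac\tau8M_0(c)+C\beta_0(N)\quad\text{for all }c. \tag{4.2}$$
This is trivial if $L\ge N$.

If $L<N$, the quantile transformation lets us write $\hat M_0=F_N\circ M_0$, where $F_N$ is the empirical distribution function of $N$ uniform variables on $[0,1]$. Put $\zeta=\tau/24$ and $u_j=(1+\zeta)^jC'L/N$. By Chernoff's inequality, the probability that $|F_N(u_j)-u_j|>\zeta u_j$ for some $u_j<1$ is at most
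$$\sum_{j\ge0}2\exp\big(-\zeta^2C'L(1+\zeta)^j/3\big)\le e^{-L},$$
provided the constant $C'$ is large. Outside this event, monotonicity and $F_N(1)=1$ give $|F_N(u)-u|\le3\zeta u+2u_0$ on $[0,1]$. This proves (4.2).

Now let $p\ge1$. Put $\Lambda=1+q2^{q+2}/\tau$ and $\Phi(t)=(t_+^p-(\Lambda h)^p)_+$. Then
$$M_p(c)=\int_0^{\Lambda h}pt^{p-1}M_0(c-t)\,dt+\int_D\Phi(c-f)\,d\nu.$$
Define $\hat M_p$ by the same formula with $\hat M_0$ and $\tilde f$ in place of $M_0$ and $f$. It has the stated continuity and limits.

By (4.2), the error in the first term is at most $\frac\tau8M_p(c)+C\beta_p(N)$. For the second term, let $|t-t'|\le h$. Either $\Phi(t)=\Phi(t')=0$, or $t\ge(\Lambda-1)h$ and
$$|\Phi(t)-\Phi(t')|\le ph(2t)^{p-1}\le\tfrac\tau8t^p.$$
So for all $p\le q$ and all $c$,
$$|\hat M_p(c)-M_p(c)|\le\tfrac\tau4M_p(c)+C''\beta_p(N),$$
with a constant $C''\ge1$. If $M_p(c)\ge4C''\beta_p(N)/\tau$, the estimate is accurate. Otherwise both $M_p(c)$ and $\hat M_p(c)$ are less than $9C''\beta_p(N)/\tau$. Take $C_1=9C''/\tau$. ∎

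## 5 Implementable algorithms with optimal sample size

We analyse the algorithms on the event (4.1). Outside it, they abort if an instruction is undefined or if the bounds proved below are exceeded.

In each algorithm $N$ is at least a large constant times $\varepsilon^{-n/s}$, so $h\le\varepsilon/4$. The stopping level $\bar c=\inf\tilde f+\varepsilon/2$ then satisfies
$$c^*+\varepsilon/4\le\bar c\le c^*+\varepsilon. \tag{5.1}$$

Given accurate estimates $\mu_q$ of $M_q(c)$ and $\mu_{q-1}$ of $M_{q-1}(c)$, we put
$$\hat\lambda(c)=e^{-2\tau}\frac{\mu_q}{q\mu_{q-1}}\in\big[(1-\eta/2)\lambda(c),\ \lambda(c)\big]. \tag{5.2}$$
Unless stated otherwise, $\mu_p=\hat M_p(c)$. By Lemma 2.1, every step satisfying (1.2) from a level $c\ge\bar c$ has length at least $a\varepsilon^{1+\kappa/q}$. So all the sequences of levels below are finite.

**Algorithm 5.1: Prescribed start**

**Step 1.** Let $N$ be the least power of $2^n$ with $N\ge CG_{q-1}$. Construct $\bar c$ and the estimators of Lemma 4.1. Set $k=0$.

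**Step 2.** If $c_k\le\bar c$, stop. Otherwise put $c_{k+1}=c_k-\hat\lambda(c_k)$, increase $k$ by one, and repeat this step.

**Theorem 5.1** The upper bound in (1.3) holds.

**Proof:** We may assume $G_{q-1}<\infty$. Take $C$ large in Step 1. Since $G_q\le G_{q-1}$, Lemmas 2.1 and 2.3 give $M_p(c)\ge C_1\beta_p(N)$ for $p\in\{q-1,q\}$ and all $c\ge\bar c$. By (4.1), (5.1) and (5.2), the output is a run. ∎

For a free start we want to use only $O(G_q)$ values. These suffice to estimate $M_q$, but not to estimate $M_{q-1}$ at every level. We therefore use the freedom in (1.2) to move to levels where $M_{q-1}$ can be estimated.

The next procedure finds such a level in a short interval. Each failed test shows that the level sets shrink quickly, and by Lemma 2.2 this pays for a finer grid. Put
$$p=q-1,\qquad h_j=2^{-js}h,\qquad r_j=(j+1)^2.$$

**Algorithm 5.2: Search above a level $y$**

**Step 1.** Set $j=0$ and $t_0=y+56h$. Let $\mathcal Q_0$ be the set of all dyadic cubes of side $w$.

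**Step 2.** Put $S_j(c)=\sum_{Q\in\mathcal Q_j}\int_Q(c-P_Q)_+^p\,d\nu$. For the levels $t=t_j-4ih_j$, $0\le i<r_j$, test whether
$$S_j(t+h_j)\le e^\tau S_j(t-h_j).$$
If a test succeeds, return $t$ and $S_j(t)$.

**Step 3.** Put $t_{j+1}=t_j-4(r_j+1)h_j$. Let $\mathcal Q_{j+1}$ consist of the dyadic children of those $Q\in\mathcal Q_j$ with $\min_QP_Q\le t_{j+1}+h_j$. Increase $j$ by one and go to Step 2.

All polynomials $P_Q$ are stored and reused in later calls.

**Lemma 5.2** Let $f\in\mathcal F$, $h\le\varepsilon/4$ and $M_p(b)\le9C_1h^p$. For $\bar c\le y\le b-58h$, Algorithm 5.2 returns a level $t\in[y,y+56h]$ and an accurate estimate of $M_p(t)$. Any finite number of such calls uses at most $CN$ function values in total.

**Proof:** Since $4\sum_j(r_j+1)2^{-j}=56$, all the levels $t_j$ and all tested levels lie in $[y,y+56h]$. By (2.3) and induction, $\mathcal Q_j$ covers $H_{t_j}$. Hence
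$$S_j(c-h_j)\le M_p(c)\quad(c\in\mathbb R),\qquad M_p(c)\le S_j(c+h_j)\quad(c\le t_j).$$
So a successful test gives an accurate estimate. A failed test gives $M_p(t-2h_j)\le e^{-\tau}M_p(t+2h_j)$.

Suppose that all tests of stage $j$ fail. We multiply these $r_j$ inequalities and use $t_j+2h_j\le b$ to obtain
$$M_p(t_{j+1}+6h_j)\le Ce^{-\tau r_j}h^p. \tag{5.3}$$
By (2.1), the left side is at least $a\varepsilon^{p+\kappa}$. So $j\le j_*:=C\sqrt{\ln(1/\varepsilon)}$, and every call terminates.

Markov's inequality and (5.3) also give
$$M_0(t_{j+1}+3h_j)\le C2^{jsp}e^{-\tau r_j}. \tag{5.4}$$
Fix $j$, and let $t^*$ be the largest value of $t_{j+1}$ among the calls in which stage $j$ fails. Every cube subdivided at stage $j$ of any call has side $2^{-j}w$ and meets $H_{t^*+2h_j}$. Since $(2^{-j}w)^s\le h_j$, Lemma 2.2 and (5.4) bound the number of these cubes by
$$CN2^{jn}\Big(w^\gamma+\big(2^{jsp}e^{-\tau(j+1)^2}\big)^\gamma\Big).$$

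We sum over $j\le j_*$. The second terms contribute at most $CN$, since their series converges. The first terms contribute at most $CN2^{j_*n}\varepsilon^{\gamma/s}\le CN$, since $w\le\varepsilon^{1/s}$. Each subdivision needs a bounded number of function values. ∎

The search can be used only where the Newton step is much longer than $h$. For $q\ge2$ we choose the initial level so that the run enters this range at a level where both integrals are still known.

**Algorithm 5.3: Free start**

**Step 1.** If $q=1$, replace $\delta$ by $0$. Let $N$ be the least power of $2^n$ with $N\ge CG_q$. Construct $\bar c$ and the estimators of Lemma 4.1.

**Step 2.** If $q=1$, put $b=c_0=1$ and use the exact value $\mu_0=M_0(b)=1$.

If $q\ge2$, choose $b$ with $\hat M_{q-1}(b)=3C_1\beta_{q-1}(N)$. Starting from $\max\{b,\bar c\}$, take successive larger preimages under $c\mapsto c-\hat\lambda(c)$ until a level at least $1$ is reached. In decreasing order, these levels form the beginning of the run.

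In both cases, stop if the current level is at most $\bar c$. Otherwise the current level is $b$.

**Step 3.** At the current level $c_k$, put $y=c_k-\hat\lambda(c_k)$. If $y\le\bar c$, put $c_{k+1}=y$ and stop. Otherwise let Algorithm 5.2 supply $c_{k+1}$ and the estimate $\mu_{q-1}$ at that level. Repeat this step from $c_{k+1}$.

**Theorem 5.3** The upper bounds in (1.4) and (1.5) hold.

**Proof:** Take $C$ large in Step 1. By Lemmas 2.1 and 2.3, $\hat M_q$ is accurate on $[\bar c,\infty)$.

Let $q\ge2$. The level $b$ exists by continuity, and (4.1) gives
$$C_1\beta_{q-1}(N)\le M_{q-1}(b)\le9C_1\beta_{q-1}(N). \tag{5.5}$$
Since $M_{q-1}$ is nondecreasing, $\hat M_{q-1}$ is accurate on $[b,\infty)$. So on $[\max\{b,\bar c\},\infty)$ the function $\hat\lambda$ is continuous and satisfies (5.2). On this interval (2.2) gives
$$(c+c^*)/2\le c-\hat\lambda(c)<c.$$
The preimages in Step 2 therefore exist by the intermediate value theorem, and the resulting steps satisfy (1.2).

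For $q=1$, the upper bound in (5.5) holds as well, because $\beta_0(N)=1$. Thus for every $q$ we have $M_{q-1}(b)\le9C_1h^{q-1}$. For $\bar c\le c\le b$ we also have
$$\lambda(c)\ge\frac{a\varepsilon^{q+\kappa}}{\beta_{q-1}(N)}=\frac{a\varepsilon^{q+\kappa}}{\beta_q(N)}\,w^s\ge\frac{116h}\eta,$$
by (2.1), Lemma 2.3 and the choice of $C$.

In Step 3 this gives $y\le c_k-\lambda(c_k)/2\le b-58h$. So Lemma 5.2 applies whenever the search is called. The step taken lies in
$$[\hat\lambda(c_k)-56h,\ \hat\lambda(c_k)]\subset[(1-\eta)\lambda(c_k),\ \lambda(c_k)].$$
By induction the output is a run, and by Lemma 5.2 its total cost is at most $CN$.

This proves the upper bound in (1.4), and also $N_1^{\rm free}\le CG_1(\varepsilon,0)$. Algorithm 5.1 with $c_0=1$ gives $N_1^{\rm free}\le CG_0(\varepsilon,\delta)$, which completes (1.5). ∎

## 6 Adaptive importance sampling for individual functions

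Many functions are easier than the plateau example. We now fix one power $p\ge0$ and one level $c\le1$, and allow the constants to depend on $p$. An estimator is *reliable* if, for every function with norm at most $1$ and minimum below $c$, it estimates $M_p(c)$ accurately with probability at least $3/4$.

For such a function $f$, write $M=M_p(c)$. Call a dyadic cube $Q$ of side $w_Q$ *heavy* if
$$\int_Q(c+w_Q^s-f)_+^p\,d\nu\ge4M.$$
Let $W$ be the number of heavy cubes. The integrand is at most $3^p$, so the heavy cubes lie in the first $C\ln(2+1/M)$ generations.

The following result is in the spirit of the bounds for certified Lipschitz optimization in [15]. The estimator combines adaptive rejection envelopes [16] with sampling until a fixed number of successes [17].

**Theorem 6.1** There is a reliable estimator that uses at most $C(W+1)$ function values in expectation on each such $f$. If $\|f\|_s\le1/2$, every reliable estimator uses at least $aW/\ln(2+1/M)-C$ values in expectation on $f$.

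**Proof:** *Upper bound.* We maintain a dyadic partition and an envelope $U\ge(c-f)_+^p$, starting from $\{D\}$ and $U=(c+A-P_D)_+^p$. Let $Z=\int_DU\,d\nu$. A trial draws $X$ with density $U/Z$ and succeeds with probability $(c-f(X))_+^p/U(X)$. Its total success probability is $M/Z$.

After each failure we subdivide the cube with the largest $\int_QU\,d\nu$. On each child $Q'$ we replace $U$ by $\min\{U,(c+Aw_{Q'}^s-P_{Q'})_+^p\}$. Let $Z_t$ be the value of $Z$ at trial $t$. This sequence is deterministic and nonincreasing. Let $T$ be the time of the first success.

On a cube $Q$ of the partition, $U\le(c+2Aw_Q^s-f)_+^p$. So if $\int_QU\,d\nu\ge4M$, then the ancestor of $Q$ that is $\lceil\log_2(2A)\rceil$ generations higher is heavy or does not exist. There are at most $C(W+1)$ such cubes.

Hence within $C(W+1)$ subdivisions we reach a partition in which every cube has $\int_QU\,d\nu<4M$. From then on $Z_t\le C(W+1)M$. It follows that $\mathbb ET\le C(W+1)$. Moreover,
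$$\mathbb E\frac{Z_T}M=\sum_t\Pr\{T\ge t\}\frac M{Z_t}\cdot\frac{Z_t}M=\mathbb ET.$$

Now keep $U$ fixed, and let $T'$ be the number of further trials needed for $r=\lceil16/\tau^2\rceil$ successes. Given $T$, it has mean $rZ_T/M$ and variance at most $r(Z_T/M)^2$. By Chebyshev's inequality, $rZ_T/T'$ is accurate with probability at least $3/4$. Finally, $\mathbb ET'=r\,\mathbb ET$.

*Lower bound.* Fix a smooth $\psi\ge0$, supported in $(-1,1)^n$ and equal to $1$ on $[-1/2,1/2]^n$. For a heavy cube $Q$ with centre $x_Q$, put
$$f_Q(x)=f(x)-w_Q^s\,\psi\Big(\frac{x-x_Q}{\ell w_Q}\Big).$$
For a large constant $\ell$, we have $\|f_Q\|_s\le1$ whenever $\ell w_Q\le1$. This excludes only a bounded number of cubes.

The level integral of $f_Q$ is at least $4M$, so no estimate is accurate for both $f$ and $f_Q$. On input $f$, a reliable estimator must therefore sample the support of $f-f_Q$ with probability at least $1/2$. Within one generation, a point lies in at most $(2\ell+1)^n$ of these supports. Summing over the generation with the most heavy cubes gives the bound. ∎

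**Example 6.1.** Let $s\ge2$ and $\|f\|_s\le1$. Suppose that $f$ has finitely many global minimizers, all interior, and grows at least quadratically in the distance from them. Take $c=c^*+\varepsilon$, and let constants depend on $f$.

A heavy cube satisfies $w_Q^n(\varepsilon+w_Q^2)^p\ge a\varepsilon^{p+n/2}$, so $w_Q\ge a\sqrt\varepsilon$. It then lies within distance $Cw_Q$ of a minimizer. Hence $W=O(\ln(1/\varepsilon))$. For such a function, logarithmically many values suffice in expectation at a level where the rule of [1] asks for at least order $\varepsilon^{-n(n+2)}$.

## 7 Further discussions and conclusions

We have determined the optimal number of function values for following the Newton iteration on any level integral within a fixed relative error. The results support two choices made in [1]. Random sampling lowers the exponent for LVEM in every class considered. When $s>\sigma$, the variance function also gives a smaller stochastic exponent than ILSM under the same starting rule.

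They also limit the improvements suggested at the end of [1]. Theorem 3.2 holds for all sampling densities, including mixtures and normal densities with a full covariance matrix. When $s>\sigma$, no implementation that guarantees (1.2) can reach the optimal cost of global optimization. The theorem does not apply to accelerated methods that give up (1.2).

Our cost counts only function values, and the constants may grow quickly with $n$. The algorithms of Section 5 serve to show that the lower bounds are sharp, and we make no claim about their running time. If the initial level is fixed at $c_0=1$ and $q\ge2$, our results place the cost between the orders $G_q$ and $G_{q-1}$. We have not determined its exact order in general.
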